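\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\spec}{\operatorname{spec}}

\title{Limiting density and outliers of\\non-Gaussian paired random matrices with pseudo-inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the corresponding entries of two $N\times P$ matrices $X,Y$ be i.i.d.\ copies of a pair $(x,y)$ of centred, non-proportional variables with finite variances, and let $P/N\to\alpha\in(0,\infty)$. For Gaussian pairs and $\alpha\ne1$, Cohen derived the limiting spectral support of $XY^\dagger$, assuming a conjecture. We obtain the limiting density unconditionally, for every such pair. For $\alpha\ne1$ and $\PP(|xy|+|y|^2>t)=O(t^{-2})$, we locate all the outliers. For $\alpha\ne1$ and $\PP(|y|>t)=o(t^{-4})$, we show that the spectrum converges in probability to the limiting support if and only if $\PP(|xy|>t)=o(t^{-2})$.
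\end{abstract}

\section{Introduction}
This paper concerns two rectangular matrices whose entries are independent across positions, while the two entries at a given position may depend on each other in any way.

\begin{definition}[Paired Matrices]\label{def1}
Let $x,y$ be centred real or complex random variables with
\[
\E|x|^2=\sigma_x^2,\qquad \E|y|^2=\sigma_y^2,\qquad \E\,x\bar y=\tau\sigma_x\sigma_y,
\]
where $0<\sigma_x,\sigma_y<\infty$ and $|\tau|<1$. We call $X,Y\in\CC^{N\times P}$ paired matrices if the pairs $(X_{ij},Y_{ij})$ are i.i.d.\ copies of $(x,y)$. The law of $(x,y)$ is fixed, and $P/N\to\alpha\in(0,\infty)$ as $N\to\infty$.
\end{definition}

We study $XY^\dagger$, where $Y^\dagger$ is the Moore-Penrose pseudo-inverse. A common rescaling of $X$ and $Y$ does not change this product, so the three Gaussian ensembles of Cohen \cite{cohen} are special cases. The excluded case $|\tau|=1$ is trivial, since $X$ is then a multiple of $Y$. Put
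\[
\lambda_0=\frac{\sigma_x}{\sigma_y}\tau,\qquad \sigma^2=\frac{\sigma_x^2}{\sigma_y^2}\left(1-|\tau|^2\right),\qquad \beta=\max\{\alpha,1/\alpha\},\qquad
\cD=\left\{\lambda:|\lambda-\lambda_0|^2\le\frac{\sigma^2}{\beta-1}\right\},
\]
with $\cD=\CC$ if $\alpha=1$. Let $\cS=\cD$ for $\alpha\ge1$ and $\cS=\cD\cup\{0\}$ for $\alpha<1$.

Theorem 3 of \cite{cohen} identifies $\cS$ as the limiting support for Gaussian pairs with $\alpha\ne1$. Its proof uses the limiting law of $XY^*$ \cite{abk} and assumes a conjecture that $XY^*$ has no outliers. For independent standard complex Gaussian matrices, the eigenvalue law is a case of an ensemble solved by Fischmann and Forrester \cite{ff}. For independent square matrices, universality of the limiting (spherical) law is proved in \cite{bordenave,gkt}, and the extreme eigenvalues are studied in \cite{vianna}. Our aim is to treat dependent non-Gaussian pairs, and to decide when $\cS$ describes the whole spectrum.

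\section{Results}
We write $\spec(A)$ for the set of eigenvalues of a square matrix $A$, $\mu_A$ for its empirical spectral distribution, and $d_H$ for the Hausdorff distance. Throughout, $n=\min\{N,P\}$ and $m=\max\{N,P\}$, so that $m/n\to\beta$.

\begin{theorem}\label{th1}
For paired matrices $X,Y$, the measure $\mu_{XY^\dagger}$ converges weakly in probability to
\begin{equation}\label{eq:law}
\max\{1-\alpha,0\}\,\delta_0+\frac{\max\{\alpha,1\}\,\sigma^2}{\pi\left(\sigma^2+|\lambda-\lambda_0|^2\right)^2}\,\mathbf 1_{\cD}(\lambda)\,d^2\lambda .
\end{equation}
\end{theorem}

The support of this measure is $\cS$. Thus Theorem 3 of \cite{cohen} needs neither the conjecture nor Gaussian entries, and it extends to $\alpha=1$. Up to an affine map, the density is the one found in \cite{ff}; the new statement is its universality. Weak convergence allows $o(N)$ eigenvalues to stay away from $\cS$, and the next two theorems concern these.

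\begin{theorem}\label{th2}
For paired matrices with $\alpha\ne1$ and $\PP(|xy|+|y|^2>t)=O(t^{-2})$, define
\begin{equation}\label{eq:outliers}
\lambda_{ij}=\frac{m\tau\sigma_x\sigma_y+X_{ij}\overline{Y_{ij}}}{m\sigma_y^2+|Y_{ij}|^2}.
\end{equation}
Then $d_H\big(\spec(XY^\dagger),\ \cS\cup\{\lambda_{ij}:i\le N,\,j\le P\}\big)\to0$ in probability.
\end{theorem}

Each outlier therefore comes from a single pair of entries. Single large entries are known to govern the extreme eigenvalues of heavy-tailed Hermitian matrices \cite{abp}. Here an entry of $X$ acts only through its product with the corresponding entry of $Y$.

\begin{theorem}\label{th3}
For paired matrices with $\alpha\ne1$ and $\PP(|y|>t)=o(t^{-4})$, we have $d_H(\spec(XY^\dagger),\cS)\to0$ in probability if and only if
\begin{equation}\label{eq:criterion}
t^2\,\PP(|xy|>t)\to0\qquad(t\to\infty).
\end{equation}
If \eqref{eq:criterion} fails, then $\limsup_N\PP(XY^\dagger\text{ has an eigenvalue of modulus}>R)>0$ for every $R$.
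\end{theorem}

In particular, for $\alpha\ne1$ there are no outliers if $x$ and $y$ have finite fourth moments. If they are independent, a second moment for $x$ and a fourth moment for $y$ suffice. For dependent pairs these two moments do not suffice: take $y$ real and symmetric with $\PP(|y|>t)\sim t^{-5}$, and $x=y|y|$.

The equivalence fails if $o(t^{-4})$ is replaced by $O(t^{-4})$. To see this, let $\PP(|y|>t)\sim t^{-4}$, let $x$ be $y$ times an independent uniform sign, and let $1<\beta\le2$. Then \eqref{eq:criterion} is false, but every $\lambda_{ij}$ lies in $\cD$, so Theorem \ref{th2} excludes outliers.

\section{Proofs}
``With high probability'' (w.h.p.) means with probability tending to $1$. Positive constants $c,C$ do not depend on $N$ and may change from line to line. We write $\|\cdot\|_2$ for the norm of $L^2(\PP)$, $s_1\ge s_2\ge\cdots$ for singular values, and $(m)_k=m(m-1)\cdots(m-k+1)$. We use four known results.
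\begin{itemize}
\item[(A)] An $n\times n$ matrix with i.i.d.\ entries of a fixed law with finite non-zero variance has $s_n\ge n^{-C}$ w.h.p.\ \cite[Theorem 2.1]{tv08}.
\item[(B)] A convex $1$-Lipschitz function of independent uniform signs deviates from its median by more than $t$ with probability at most $4e^{-t^2/16}$ \cite{talagrand}.
\item[(C)] Consider a sum of independent real variables, $k$ of which give mass at most $1-q$ to every interval of length $t$. Then the sum gives mass at most $C/\sqrt{qk}$ to every such interval \cite{rogozin}.
\item[(D)] Let $G\in\CC^{n\times n}$ and $Y\in\CC^{n\times m}$ be independent standard complex Gaussian matrices. The eigenvalues of $(YY^*)^{-1/2}G$ have joint density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_i(1+|\lambda_i|^2)^{-m-1}$ \cite[Section 3]{ff}.
\end{itemize}

We begin with a reduction. If $N>P$, the eigenvalues of $XY^\dagger$ are $N-P$ zeros and the eigenvalues of $(Y^\dagger X)^T=X^T(Y^T)^\dagger$. We may therefore take $X,Y$ to be $n\times m$. Divide both matrices by $\sigma_y$ and write $x=\lambda_0y+\sigma w$. Then
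\begin{equation}\label{eq:orthonormal}
\E w=\E y=\E\,w\bar y=0,\qquad \E|w|^2=\E|y|^2=1,
\end{equation}
although $w$ and $y$ need not be independent. By (A) applied to $n$ columns, $s_n(Y)\ge n^{-C}$ w.h.p. On this event $Y^\dagger=Y^*(YY^*)^{-1}$ and
\[
XY^\dagger=\lambda_0I+\sigma M,\qquad M=WY^\dagger,
\]
where $W=(X-\lambda_0Y)/\sigma$. It remains to study $M$.

The proof of Theorem \ref{th1} follows the Hermitisation and replacement scheme of Tao and Vu \cite{tv10}. For the least singular value we combine the distance method of \cite{rv} with the decoupling of \cite{ctv}; a similar bilinear problem arises for the elliptic law \cite{no}. The first lemma is a variant of the distance estimate in \cite{tv10}.

\begin{lemma}\label{lem:proj}
Let $\xi$ be a vector with i.i.d.\ coordinates of a fixed non-constant law, and let $\Pi$ be a deterministic orthogonal projection of rank at least $d$. Then $\PP(\|\Pi\xi\|\le c\sqrt d)\le Ce^{-cd}$.
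\end{lemma}
\begin{proof}
Realise $\xi_j$ as $\frac12(\xi_j'+\xi_j'')+\frac12\epsilon_j(\xi_j'-\xi_j'')$, with independent copies $\xi',\xi''$ and independent uniform signs $\epsilon_j$. Choose $t>0$ such that $q=\PP(t\le|\xi_1'-\xi_1''|\le2t)>0$, and let $J=\{j:t\le|\xi_j'-\xi_j''|\le2t\}$. Since $0\le\Pi_{jj}\le1$, Chernoff's bound gives $\sum_{j\in J}\Pi_{jj}\ge qd/2$ with probability at least $1-e^{-qd/8}$.

On this event, condition on everything except $(\epsilon_j)_{j\in J}$. Then $\|\Pi\xi\|$ is a convex $t$-Lipschitz function of these signs, with second moment at least $t^2qd/8$. By (B) its median is at least $c\sqrt d-C$. A second use of (B) gives the claim.
\end{proof}

\begin{lemma}\label{lem:small}
For almost every $\lambda\in\CC$, the matrix $A=(W-\lambda Y)Y^*/n$ satisfies w.h.p.
\[
s_n(A)\ge n^{-C},\qquad s_{n-4d}(A)\ge c(d/n)^2\quad\text{for all integers }\log^2n\le d<n/4 .
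\]
\end{lemma}
\begin{proof}
Put $Z=W-\lambda Y$ and $\zeta=w-\lambda y$. Denote rows by $Z_i,Y_i$, and let $Z',Y'$ consist of the first $n-1$ rows. If $Y'$ has full rank, $\det(Z'Y'^*)$ is a non-zero polynomial in $\lambda$. By Fubini's theorem, for almost every $\lambda$ the matrix $Z'Y'^*$ is invertible w.h.p. Also, $\zeta$ is a multiple of $\bar y$ for at most one $\lambda$, since otherwise both $w$ and $y$ would be, contrary to \eqref{eq:orthonormal}. Fix $\lambda$ outside these exceptional sets.

We work on the event that $s_n(Y)\ge n^{-C}$ and $\|Y\|,\|Z\|\le n^2$, which holds w.h.p. Let the columns of $U\in\CC^{m\times n}$ be an orthonormal basis of $V=\mathrm{span}(Y_1^*,\ldots,Y_n^*)$. Then $A=(ZU)(YU)^*/n$.

\emph{Step 1: intermediate singular values.} Let $I$ be a set of $n-d$ rows and let $i\in I$. The distance from $Z_iU$ to the span of the other rows of $(ZU)_I$ equals
\begin{equation}\label{eq:distance}
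\max\left\{|Z_i\nu|:\ \nu\in V,\ \|\nu\|=1,\ Z_j\nu=0\text{ for }j\in I\setminus\{i\}\right\}.
\end{equation}
Restrict $\nu$ further to $\mathrm{span}(Y_j^*:j\ne i)$. This leaves a subspace which is independent of $Z_i$, and which has dimension at least $d$ when $Y$ has full rank. By Lemma \ref{lem:proj}, after discarding an event of probability $Cne^{-cd}$, all these distances are at least $c\sqrt d$. The sum of their inverse squares is the trace of the inverse Gram matrix of the rows, so
\begin{equation}\label{eq:negative}
\sum_js_j\big((ZU)_I\big)^{-2}\le Cn/d .
\end{equation}
Hence $s_{n-2d}(ZU)\ge s_{n-2d}((ZU)_I)\ge cd/\sqrt n$. The same argument applies to $YU$. The inequality $s_{n-i-j}(B_1B_2)\ge s_{n-i}(B_1)s_{n-j}(B_2)$ and a union bound over $d$ give the second assertion.

\emph{Step 2: spread of null vectors.} Let $h=\lceil\delta n\rceil$ for a small constant $\delta>0$. By \eqref{eq:negative} with $d=n-h$ and a union bound, w.h.p.\ every $h$ rows of $ZU$ form a matrix with least singular value at least $c$. Applying Lemma \ref{lem:proj} to columns gives the same conclusion for every $h$ columns of $Z'$ or of $Y'$. If $Z'\nu=0$ and $J$ indexes the $h$ largest coordinates of $\nu$, then
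\[
c\|\nu\|_\infty\le\|Z'\nu_J\|=\|Z'\nu_{J^c}\|\le n^2\sqrt m\,\min_{j\in J}|\nu_j| .
\]
So every vector $\nu$ in $\ker Z'$, and likewise in $\ker Y'$, has $h$ coordinates of modulus at least $n^{-3}\|\nu\|_\infty$.

Condition on $Z',Y'$ with this property and with $Z'Y'^*$ invertible. Set
\[
\Pi=I-Y'^*(Z'Y'^*)^{-1}Z',\qquad p=\max_{j,l}|\Pi_{jl}| .
\]
We have $p>0$ because $\operatorname{tr}\Pi=m-n+1$. Also $Z'\Pi=0$ and $Y'\Pi^*=0$. Apply the spread property to a column containing a largest entry, and then to the rows through the $h$ largest entries of that column. We find $h$ rows of $\Pi$, each with $h$ entries of modulus at least $n^{-6}p$. Let $J_1$ index $\lfloor h/2\rfloor$ of these rows, and let $J_2$ be its complement in $\{1,\ldots,m\}$. Each row in $J_1$ has at least $h/2$ such entries in the columns $J_2$.

\emph{Step 3: one distance.} Let $\Delta_j=(\Delta_j^{1},\Delta_j^{2})$ be i.i.d.\ differences of two independent copies of $(\zeta,\bar y)$. No non-trivial linear combination of $\Delta_j^1,\Delta_j^2$ is constant. By compactness there is $c>0$ such that, for every unit $g\in\CC^2$, the real or the imaginary part of $g\cdot\Delta_j$ gives mass at most $1-c$ to every interval of length $2c$. By (C),
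\begin{equation}\label{eq:smallball}
\PP\Big(\Big|\sum_jg_j\cdot\Delta_j\Big|\le ct\Big)\le C/\sqrt k\qquad\text{if at least $k$ of the $g_j$ have norm}\ge t .
\end{equation}
Regard $Z_n\Pi Y_n^*$ as a function of the entry pairs in $J_1$ and those in $J_2$, and take two independent copies of each block. The alternating sum of the four resulting values has the law of
\[
\Xi=\sum_{j\in J_1}g_j\cdot\Delta_j,\qquad g_j=\Big(\sum_{l\in J_2}\Pi_{jl}\Delta_l^2,\ \sum_{l\in J_2}\Pi_{lj}\Delta_l^1\Big).
\]
Two applications of the Cauchy-Schwarz inequality give $\PP(|Z_n\Pi Y_n^*|\le t)^4\le\PP(|\Xi|\le4t)$.

By \eqref{eq:smallball} for the first coordinate of $g_j$ and Markov's inequality, at least half of the $g_j$ have norm at least $cn^{-6}p$, except with probability $O(n^{-1/2})$. The $g_j$ are independent of $(\Delta_j)_{j\in J_1}$, so \eqref{eq:smallball} applies to $\Xi$. We obtain
\[
\PP\big(|Z_n\Pi Y_n^*|\le n^{-7}p\big)=O(n^{-1/8}).
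\]
The vector $\Pi Y_n^*$ lies in $V\cap\ker Z'$, and its norm is at most $mp\|Y_n\|\le n^2p$ w.h.p. By \eqref{eq:distance}, the last row of $ZU$ is w.h.p.\ at distance at least $n^{-9}$ from the span of all the other rows.

\emph{Step 4: the least singular value.} By exchangeability and Markov's inequality, w.h.p.\ this distance bound holds for all rows outside some set $I$ of size $h$. Let $v$ be a unit row vector with $\|vZU\|=s:=s_n(ZU)$. Then $|v_i|\le n^9s$ for $i\notin I$, so $\|v_{I^c}\|\le n^{10}s$. Step 2 gives $c\|v_I\|\le s+n^2\|v_{I^c}\|$. Hence $s\ge n^{-13}$. Since $s_n(YU)=s_n(Y)\ge n^{-C}$, the first assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Fix $\lambda$, and let $\nu_N$ be the empirical distribution of the singular values of $A=ZY^*/n$, where $Z=W-\lambda Y$. We first show that $\nu_N$ converges weakly in probability to a law depending only on $\lambda$ and $\beta$.

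For bounded $w,y$ this is the usual moment computation. Expand $n^{-2k-1}\operatorname{tr}(ZY^*YZ^*)^k$ over closed bipartite walks of length $4k$. Its variance tends to $0$, and only the walks that traverse each edge of a tree twice contribute to the limit of its mean. Such a walk crosses each edge once in each direction, so each edge carries one conjugated and one unconjugated entry. The limiting moments are therefore fixed by $\lambda$, $\beta$ and \eqref{eq:orthonormal}. They are at most $C^k$, so they determine a law.

A general pair is an $L^2$ limit of bounded pairs $(w^\circ,y^\circ)$ satisfying \eqref{eq:orthonormal}: truncate, centre and orthonormalise. By Mirsky's inequality for the trace norm, the $1$-Wasserstein distance between the two singular value distributions is at most
\[
n^{-2}\big(\|Z-Z^\circ\|_{HS}\|Y\|_{HS}+\|Z^\circ\|_{HS}\|Y-Y^\circ\|_{HS}\big).
\]
The mean of this bound is small uniformly in $N$, which proves the convergence of $\nu_N$.

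We also have $\E\int t\,d\nu_N\le n^{-2}\E\|Z\|_{HS}\|Y\|_{HS}\le C$. Together with Lemma \ref{lem:small}, this shows that $\int\log^2t\,d\nu_N$ is bounded in probability for almost every $\lambda$. Thus $u_N(\lambda)=n^{-1}\log|\det A|$ converges in probability to a finite limit which does not depend on the law of $(w,y)$. Let $u_N^G$ and $M^G$ correspond to independent standard complex Gaussian $w,y$, and fix a disc $B$. By Fubini's theorem, $\int_B\min\{1,|u_N-u_N^G|\}\,d^2\lambda\to0$ in probability.

Now $\det(ZY^*)=\det(M-\lambda)\det(YY^*)$, and the functions $\log(|\lambda-\lambda'|/\max\{1,|\lambda'|\})$ are bounded in $L^2(B)$ uniformly in $\lambda'\in\CC$. So $u_N-u_N^G$ is a random constant plus a function of deterministically bounded $L^2(B)$ norm. The convergence in measure forces the constant to be bounded w.h.p. It follows that $u_N-u_N^G\to0$ in $L^1(B)$ in probability. For smooth $f$ supported in $B$,
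\[
\int f\,d\mu_M-\int f\,d\mu_{M^G}=\frac1{2\pi}\int\nabla^2f\,(u_N-u_N^G)\,d^2\lambda\to0\quad\text{in probability}.
\]

In the Gaussian case, $G=WY^*(YY^*)^{-1/2}$ is standard Gaussian and independent of $Y$, and $M^G=G(YY^*)^{-1/2}$. By (D) the eigenvalues form a determinantal process, whose kernel projects onto the span of $1,\lambda,\ldots,\lambda^{n-1}$ in $L^2((1+|\lambda|^2)^{-m-1}d^2\lambda)$. Hence $\int f\,d\mu_{M^G}$ has variance at most $\|f\|_\infty^2/n$. The measure $\E\mu_{M^G}$ is rotation invariant, and under it the law of $|\lambda|^2/(1+|\lambda|^2)$ is the average of the laws $\mathrm{Beta}(k,m+1-k)$, $1\le k\le n$. This average tends to the uniform law on $[0,1/\beta]$.

So $\mu_M$ converges to the probability measure with density $\beta\pi^{-1}(1+|\lambda|^2)^{-2}$ on $\{(\beta-1)|\lambda|^2\le1\}$. Undoing the reduction gives \eqref{eq:law}.
\end{proof}

For the outliers we study $\det(I-zM)$ as a random analytic function. This approach is due to Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{bcg} for square i.i.d.\ matrices, and Lemma \ref{lem:cycles} is a bipartite form of their argument. Characteristic polynomials of elliptic matrices are studied in \cite{fg,hs}. Our additional difficulty is that $w\bar y$ and $|y|^2$ may have infinite variance. We handle it by dividing the determinant by an explicit product over the entries.

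From now on $\beta>1$. We regard matrix positions as edges of the complete bipartite graph on $n$ rows and $m$ columns, and write $a^S=\prod_{e\in S}a_e$. A simple cycle $\gamma$ through $|\gamma|=\ell\ge2$ rows is the union of two alternating matchings $\gamma',\gamma''$. Given i.i.d.\ centred pairs $(a_e,b_e)$, put
\[
\omega(\gamma)=(-1)^{\ell-1}m^{-\ell}\big(a^{\gamma'}b^{\gamma''}+a^{\gamma''}b^{\gamma'}\big).
\]
The letter $\cC$ denotes a possibly empty family of vertex-disjoint cycles, identified with its set of edges. We write $|\cC|$ for its number of rows and $\omega(\cC)$ for the product of the weights of its cycles. Set
\[
F_k=\sum_{|\cC|=k}\omega(\cC),\qquad G_\ell=\sum_{|\gamma|=\ell}\omega(\gamma),\qquad \Phi=\sum_{\ell\ge2}\Big(G_\ell-\tfrac12\E G_\ell^2\Big).
\]

Products of centred edge variables over different edge sets are orthogonal. There are $(n)_\ell(m)_\ell/(2\ell)$ cycles through $\ell$ rows, and $\|\omega(\gamma)\|_2^2\le4m^{-2\ell}(\E|a|^2\E|b|^2)^\ell$. Since $\exp\sum_{\ell\ge1}2t^\ell/\ell=\sum_k(k+1)t^k$, the exponential formula gives
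\begin{equation}\label{eq:count}
\sum_{|\cC|=k}4^{\#\{\text{cycles of }\cC\}}\le(k+1)(n)_k(m)_k .
\end{equation}
Consequently, if $\frac nm\E|a|^2\E|b|^2\le\vartheta<1$, then
\begin{equation}\label{eq:tails}
\|F_k\|_2^2\le(k+1)\vartheta^k,\qquad\|G_\ell\|_2^2\le2\vartheta^\ell/\ell .
\end{equation}
Orthogonality and telescoping also show that, for fixed $k$, the maps $(a,b)\mapsto F_k$ and $(a,b)\mapsto G_k$ are Lipschitz in $L^2$ on bounded sets of centred pairs, uniformly in $N$.

\begin{lemma}\label{lem:cycles}
Let the law of the centred pair $(a,b)$ depend on $N$, with $|a|^2+|b|^2$ uniformly integrable and $\frac nm\E|a|^2\E|b|^2\le\vartheta<1$. Then $\sum_kF_k-e^\Phi\to0$ in probability.
\end{lemma}
\begin{proof}
Let $\Phi_t=\sum_\ell(t^\ell G_\ell-\frac12t^{2\ell}\E G_\ell^2)$. By \eqref{eq:tails}, the suprema of $|\sum_kt^kF_k|$ and $|e^{\Phi_t}|$ over a disc of radius larger than $1$ are bounded in probability. It therefore suffices to compare their coefficients of $t^k$ for each fixed $k$. By truncation and the Lipschitz property, we may assume that $a,b$ are uniformly bounded.

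The coefficient of $t^k$ in $\prod_\gamma(1+t^{|\gamma|}\omega(\gamma))$ differs from $F_k$ by a sum over sets of distinct cycles, two of which meet. In the second moment of this sum, a pair of such sets contributes only if every edge occurs at least twice. Their union then has at most $2k$ edges, all its degrees are at least $2$, and some degree is at least $3$. So it has at most $2k-1$ vertices. Each contribution is $O(m^{-2k})$, and the second moment is $O(1/m)$.

The formal logarithm of the product is $\sum_{h\ge1}\frac{(-1)^{h-1}}h\sum_\ell t^{h\ell}\sum_{|\gamma|=\ell}\omega(\gamma)^h$. For $h=1$ the inner sum is $G_\ell$. For $h=2$ it has mean $\E G_\ell^2$ and variance $O(m^{-2})$, since only cycles sharing an edge are dependent. For $h\ge3$ it is $O(m^{(2-h)\ell})$. Exponentiating proves the claim.
\end{proof}

The next proposition contains a scale $\Lambda$, which is needed only for the necessity part of Theorem \ref{th3}. Let $r=(\beta-1)^{-1/2}$, and write $w_e,y_e$ for the entries of $W,Y$.

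\begin{proposition}\label{prop}
Let $N\to\infty$, possibly along a subsequence, let $\Lambda=\Lambda_N\ge1$, and fix $K,\delta>0$. Put
\[
\xi_e=|y_e|^2+\frac{|w_ey_e|}{\Lambda},\qquad\eta_e=\frac{w_e\bar y_e}{\Lambda(m+|y_e|^2)},
\]
and suppose that $\PP(\xi_e>t)\le Ct^{-2}$ for $0<t\le Km$. Outside an event of probability $o(1)$, the bound $\max_e\xi_e\le Km$ implies both of the following.
\begin{itemize}
\item[(i)] Every eigenvalue of $M/\Lambda$ of modulus greater than $r+2\delta$ is within $\delta$ of some $\eta_e$.
\item[(ii)] Every $\eta_e$ of modulus greater than $r+2\delta$ is within $\delta$ of an eigenvalue of $M/\Lambda$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\rho=1/(r+\delta)$ and fix $\rho<\rho'<1/r$. All $L^2$ estimates below are uniform in $|z|\le\rho'$. By Cauchy's formula, such an estimate for a random analytic function also bounds the expected suprema of the function and of its derivative on $|z|\le\rho$.

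Let $\chi=\mathbf 1\{\xi\le Km\}$ and $\theta(z)=\E[(y-zw/\Lambda)\bar y\chi]$. By \eqref{eq:orthonormal} and dominated convergence, $\theta\to1$ uniformly. On each edge define the centred variables
\[
a=\frac{y-zw/\Lambda}{\theta(z)},\qquad b=\bar y,\qquad u=\frac{ab\chi-1}{m}.
\]
Fix $\vartheta$ with $(1+\rho'^2)/\beta<\vartheta<1$. For large $N$, \eqref{eq:orthonormal} and the tail assumption give
\begin{equation}\label{eq:moments}
\frac nm\E|a|^2\E|b|^2\le\vartheta,\qquad|u|\le C,\qquad\E\sup_z|u|^2\le\frac{C\log n}{m^2}.
\end{equation}
Call an edge large if $\xi_e>\frac m4\min\{K,r,1\}$, and small otherwise. The set $\cL$ of large edges has $\E|\cL|\le C$. On small edges, $|u_e|\le1/2$ and $|\eta_e|<r$.

\emph{Step 1: expansion of the determinant.} By the Cauchy-Binet formula,
\[
\theta^{-n}\det\big((Y-zW/\Lambda)Y^*\big)=\sum_{\pi,\pi'}\operatorname{sgn}(\pi^{-1}\pi')\prod_ia_{i\pi(i)}b_{i\pi'(i)},
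\]
where $\pi,\pi'$ are injections from rows to columns with the same image. Their union consists of disjoint cycles and doubled edges. On the event $\max_e\xi_e\le Km$, write $a_eb_e=1+mu_e$ on each doubled edge and expand. If the cycles and the factors $mu_e$ occupy $k$ rows, the factors $1$ can be placed in $(m-k)_{n-k}=(m)_n/(m)_k$ ways. On this event, and when $Y$ has full rank, we thus have
\begin{equation}\label{eq:Q}
\frac{\det(YY^*)}{\theta^n(m)_n}\det(I-zM/\Lambda)=Q(z):=\sum_{\cC}\ \sum_{\cM\cap\cC=\emptyset}f_\cC(\cM)\,\omega(\cC)\,u^\cM .
\end{equation}
Here $\cM$ ranges over sets of edges. If $\cM$ is a matching sharing no vertex with $\cC$, then $f_\cC(\cM)=\varphi(|\cC|+|\cM|)$, where $\varphi(k)=m^k/(m)_k\le e^k$. Otherwise $f_\cC(\cM)=0$. The function $Q$ is defined on the whole probability space, and we estimate it there.

\emph{Step 2: M\"obius inversion.} Let $L=\lceil\log^2n\rceil$ and define
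\[
\hat f_\cC(S)=\sum_{\cM\subseteq S}(-1)^{|S\setminus\cM|}f_\cC(\cM),\qquad
\tilde Q=\sum_{|\cC|\le L}\ \sum_{\substack{S\cap\cC=\emptyset\\|S|\le L}}\hat f_\cC(S)\,\omega(\cC)\,u^S\prod_{e\notin\cC\cup S}(1+u_e).
\]
We claim that
\begin{equation}\label{eq:truncation}
\|Q-\tilde Q\|_2\le e^{-c\log^2n}.
\end{equation}
The non-zero terms of $Q$ have distinct edge sets, so they are orthogonal. By \eqref{eq:count}, those with $|\cC|=k$ and $|\cM|=j$ have total second moment at most
\[
\frac{(n)_{k+j}}{(m)_{k+j}}\,(k+1)\big(\E|a|^2\E|b|^2\big)^k\frac{(C\log n)^j}{j!}\le(k+1)\vartheta^k\frac{(C\log n)^j}{j!}.
\]
The sum over $k>L$ and all $j$ is at most $Ln^C\vartheta^L$.

For $|\cC|=k\le L$, the coefficient of $\omega(\cC)u^\cM$ in $\tilde Q$ is $\sum_{S\subseteq\cM,|S|\le L}\hat f_\cC(S)$. It equals $f_\cC(\cM)$ if $j=|\cM|\le L$, and its modulus is always at most $3^je^{k+j}$. There are at most $(nm)^j/j!$ sets $\cM$ of size $j$, and at most $2^{2k+j}$ pairs $(\cC,\cM)$ share a given edge set. The remaining part of $Q-\tilde Q$ therefore has second moment at most $\sum_{k\le L<j}C^{k+j}(\log n)^j/j!$, which is below $e^{-L}$ for large $N$. This proves \eqref{eq:truncation}.

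We also need cancellation in $\hat f$. Call an edge of $S$ isolated if it meets no other edge of $\cC\cup S$. If $|\cC|\le L$, $|S|=j\le L$, and $S$ has $i$ isolated edges, then
\begin{equation}\label{eq:mobius}
|\hat f_\cC(S)|\le C\,2^j\,i!\,m^{-i/2}.
\end{equation}
Indeed, summing first over the subsets of the isolated edges gives either $0$ or, up to sign, an $i$th finite difference of $\varphi$ within $[0,2L]$. The extension $\varphi(t)=m^t\Gamma(m+1-t)/\Gamma(m+1)$ has logarithmic derivative $O(m^{-1/2})$ on the complex disc $|t|\le2\sqrt m$, so it is bounded there. Cauchy's estimate gives $|\varphi^{(i)}|\le Ci!\,m^{-i/2}$ on $[0,2L]$, and \eqref{eq:mobius} follows.

\emph{Step 3: dividing out the small edges.} Let $H=\prod_{e\notin\cL}(1+u_e)$, which has no zeros. We have
\[
\big|\log|H|\big|\le\Big|\sum_eu_e\Big|+C|\cL|+\sum_e|u_e|^2 .
\]
By \eqref{eq:moments}, the supremum of the right side on $|z|\le\rho$, divided by $\log n$, is bounded in probability. Hence \eqref{eq:truncation} gives
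\begin{equation}\label{eq:divide}
\sup_{|z|\le\rho}|Q-\tilde Q|/|H|\to0\quad\text{in probability}.
\end{equation}
Take independent uniform signs $\epsilon_e$. Put $g_e=(1+u_e)^{-1}$ on small edges and $g_e=\epsilon_e$ on large edges. With the same range of summation as in $\tilde Q$, define
\[
\Psi=\sum_{\cC,S}\hat f_\cC(S)\,\omega(\cC)\,u^Sg^{\cC\cup S}=\sum_{B\subseteq\cL}\epsilon^B\Psi_B .
\]
Here $\Psi_B$ collects the terms with $(\cC\cup S)\cap\cL=B$, and does not depend on the signs. Comparing terms shows that
\begin{equation}\label{eq:factor}
\tilde Q/H=\sum_{B\subseteq\cL}\Psi_B\prod_{e\in\cL\setminus B}(1+u_e).
\end{equation}

\emph{Step 4: only the cycles contribute to $\Psi$.} We show that
\begin{equation}\label{eq:Psi}
\Big\|\Psi-\sum_kF_k\Big\|_2\to0 .
\end{equation}
We have $|g|\le2$ and $\|g-1\|_2\le C\sqrt{\log n}/m$. Since $a,b,u$ are centred, the Cauchy-Schwarz inequality gives, for large $N$,
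\begin{equation}\label{eq:means}
|\E ag|,\ |\E bg|,\ \|ug\|_2\le L/m,\qquad|\E ug|\le L/m^2 .
\end{equation}
Each edge in a monomial of $\Psi$ carries one of $ag,bg,ug$. Split each of these into its mean and its centred part. This writes $\Psi$ as a sum over triples $(\cC,S,D)$, where $D\subseteq\cC\cup S$ is the set of edges carrying a mean. Triples with different sets $(\cC\cup S)\setminus D$ give orthogonal terms.

The terms with $S=D=\emptyset$ sum to $\sum_{k\le L}\varphi(k)\tilde F_k$, where $\tilde F_k$ is built from $\tilde a=ag-\E ag$ and $\tilde b=bg-\E bg$. Since $|a|+|b|\le C(|w|+|y|)$, we have $\|\tilde a-a\|_2+\|\tilde b-b\|_2\to0$. In particular $\tilde a,\tilde b$ satisfy the first bound in \eqref{eq:moments}, and their variances are bounded below. Also $\varphi(k)\to1$ uniformly in $k\le L$. By \eqref{eq:tails} and the Lipschitz property, this sum differs from $\sum_kF_k$ by $o(1)$ in $L^2$.

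Group the other triples according to six numbers:
\begin{itemize}
\item $k=|\cC|$, $j=|S|$ and $d=|D|$, where $j+d\ge1$;
\item the number $i$ of isolated edges of $S$;
\item the number $p$ of vertices of $S$ which are not on $\cC$;
\item the number $q$ of vertices of $\cC\cup S$ all of whose edges lie in $D$.
\end{itemize}
The graph $\cC\cup S$ has at most $4L$ vertices. Given $\cC$, there are therefore at most $m^pL^{C(j+d)}$ choices of $(S,D)$ in a group. By \eqref{eq:count}, \eqref{eq:mobius} and \eqref{eq:means}, the second moments of the terms of the group add up to at most
\[
(k+1)\vartheta^kL^{C(j+d)}m^{p-i-2j-2d}.
\]
A triple is recovered from $(\cC\cup S)\setminus D$ by choosing the $q$ missing vertices, then $D$, and then $S$. So at most $m^qL^{C(j+d)}$ triples of the group share this set. By the Cauchy-Schwarz inequality, the sum over the group has second moment at most
\begin{equation}\label{eq:group}
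(k+1)\vartheta^kL^{C(j+d)}m^{(p-i-2j)+(q-2d)}.
\end{equation}

A non-isolated edge of $S$ has an endpoint on $\cC$ or on another edge of $S$. Thus $p\le2i+\frac32(j-i)$, which gives $p-i-2j\le-j/2$. Next, let $d_1$ be the number of edges of $D$ on $\cC$. A vertex of $\cC$ counted by $q$ has both its cycle edges in $D$, so there are at most $d_1$ such vertices. Every other vertex counted by $q$ lies on an edge of $D\cap S$. Thus $q\le d_1+2(d-d_1)$, which gives $q-2d\le-d_1$.

Since $d\le d_1+j$, the exponent of $m$ in \eqref{eq:group} is at most $-(j+d)/4$. For given $k$ and $h=j+d$ there are at most $(2h+1)^4$ groups. The total $L^2$ norm of these terms is at most
\[
\sum_{k\ge0}\sqrt{(k+1)\vartheta^k}\ \sum_{h\ge1}(2h+1)^4\big(L^Cm^{-1/8}\big)^h\to0,
\]
which proves \eqref{eq:Psi}.

\emph{Step 5: the zeros.} By \eqref{eq:Psi} and Lemma \ref{lem:cycles}, $\Psi(z)-e^{\Phi(z)}\to0$ in probability for each $z$. Both $\Psi$ and $\Phi$ are analytic and bounded in $L^2$. The derivative bound from Cauchy's formula then makes the convergence uniform on $|z|\le\rho$.

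Given the matrices, each sign pattern on $\cL$ has probability $2^{-|\cL|}$, and $|\cL|$ is bounded in probability. So the convergence holds for all sign patterns simultaneously. The function $\Phi$ does not depend on the signs. Averaging against $\epsilon^B$ shows that $\Psi_\emptyset-e^\Phi$ and all $\Psi_B$ with $B\ne\emptyset$ tend to $0$ uniformly, in probability. By \eqref{eq:divide} and \eqref{eq:factor},
\begin{equation}\label{eq:final}
\sup_{|z|\le\rho}\Big|\frac{Q}{He^\Phi}-\prod_{e\in\cL}(1+u_e)\Big|\to0\quad\text{in probability}.
\end{equation}

Fix an integer $\ell\ge1$, and suppose that $\max_e\xi_e\le Km$ and $|\cL|\le\ell$. Then $|\eta_e|\le K$, and the product in \eqref{eq:final} equals
\[
\prod_{e\in\cL}\big(1+|y_e|^2/m\big)(1-z\eta_e)+o(1).
\]
Let $\Omega$ be the union of the open discs of radius $\delta'=\delta/(2\ell)$ about the points $\eta_e$, $e\in\cL$. If $z=1/\lambda$ with $|\lambda|\ge r+\delta$ and $\lambda\notin\Omega$, the last product has modulus at least $(\delta'/(K+\delta'))^\ell$. By \eqref{eq:Q} and \eqref{eq:final}, outside an event of probability $o(1)$ no such $\lambda$ is an eigenvalue of $M/\Lambda$. This gives (i).

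If $|\eta_e|>r+2\delta$, then $e$ is large, and the component of $\Omega$ containing $\eta_e$ lies within $\delta$ of $\eta_e$. By Rouch\'e's theorem this component contains an eigenvalue, which gives (ii). Finally, $\PP(|\cL|>\ell)\le C/\ell$ and $\ell$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Since $|wy|\le C(|xy|+|y|^2)$, Proposition \ref{prop} applies with $\Lambda=1$ for every $K$. Moreover $\PP(\max_e\xi_e>Km)\le C/K^2$, with $C$ independent of $K$. Hence (i) and (ii) hold w.h.p.\ for each $\delta>0$. By Theorem \ref{th1} and compactness, w.h.p.\ every point of the disc $\{|\lambda|\le r\}$ is within $\delta$ of $\spec(M)$. Therefore
\[
d_H\big(\spec(M),\ \{|\lambda|\le r\}\cup\{\eta_e\}_e\big)\to0\quad\text{in probability}.
\]
The map $\lambda\mapsto\lambda_0+\sigma\lambda$ sends this disc to $\cD$, and sends the points $\eta_e$ to the points \eqref{eq:outliers}. For $\alpha<1$, the $N-P$ zero eigenvalues account for the point $0$ of $\cS$.
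\end{proof}

When $xy$ has a tail of exactly the critical order, Theorem \ref{th2} gives the law of the farthest eigenvalue from $\lambda_0$.

\begin{corollary}
For paired matrices with $\alpha>1$, $\PP(|y|>t)=o(t^{-4})$ and $t^2\PP(|xy|>t)\to\kappa<\infty$, and for every $t>\sigma/\sqrt{\alpha-1}$,
\[
\PP\Big(\max_{\lambda\in\spec(XY^\dagger)}|\lambda-\lambda_0|\le t\Big)\to\exp\Big(-\frac{\kappa}{\alpha\sigma_y^4t^2}\Big).
\]
\end{corollary}
\begin{proof}
We use the original normalisation. Here $\max|Y_{ij}|^2/m\to0$ in probability, and $\max|X_{ij}Y_{ij}|/m$ is bounded in probability. So $\max|\lambda_{ij}-\lambda_0|-\max|X_{ij}Y_{ij}|/(m\sigma_y^2)\to0$ in probability. The second maximum is at most $t$ with probability $(1-\PP(|xy|>m\sigma_y^2t))^{nm}$, which has the stated limit. Now apply Theorem \ref{th2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}, sufficiency]
Under \eqref{eq:criterion} and the assumption on $y$, a union bound gives $\max_{i,j}(|X_{ij}Y_{ij}|+|Y_{ij}|^2)/m\to0$ in probability. All the points $\lambda_{ij}$ then lie in $\cD$ w.h.p., and Theorem \ref{th2} applies.
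\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}, necessity]
Suppose that \eqref{eq:criterion} fails. Put $\psi(t)=\PP(|wy|>t)$ and $\phi(t)=t^2\psi(t)$. Since $|xy|\le C(|wy|+|y|^2)$ and $\PP(|y|^2>t)=o(t^{-2})$, we have $\limsup_{t\to\infty}\phi(t)>0$. We claim that there are a constant $C_1\ge2$ and a sequence $t\to\infty$ along which
\begin{equation}\label{eq:peaks}
\sup_{s\le t}\phi(s)\le C_1\phi(t),\qquad\psi(2t)\le\psi(t)/2 .
\end{equation}
If $\phi$ is bounded, the first property holds along any sequence $t\to\infty$ on which $\phi$ is bounded below. If $\phi$ is unbounded, choose points of $[0,k]$ at which $\phi$ is at least half of its supremum on $[0,k]$, and let $k\to\infty$.

If the second property fails at such a point $t$, then $\phi(2t)>2\phi(t)$, while $\phi\le4\phi(t)$ on $[t,2t]$. So the first property also holds at $2t$, and we replace $t$ by $2t$. Each replacement increases $t\psi(t)$, which tends to $0$ at infinity because $\E|wy|<\infty$. The procedure therefore stops, and \eqref{eq:peaks} follows.

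Along this sequence $\phi(t)$ is bounded below. Put $\Lambda=\max\{1,\sqrt{\phi(t)}\}$ and $T=t/\Lambda$. Then $T^2\psi(t)$ is bounded above and below by positive constants, so $T\to\infty$. Fix $R>r$. Since $m/N$ converges, we can choose $N=N(t)\to\infty$ with $T/m\to3R$. Let $K=7R$, so that eventually $Km\le3T$. For $s\le Km$ we have $\Lambda s/2\le2t$, and hence
\[
\PP(\xi_e>s)\le\PP(|y|^2>s/2)+\frac{4\phi(\Lambda s/2)}{\Lambda^2s^2}\le Cs^{-2}.
\]
Thus Proposition \ref{prop} applies.

Consider the event that exactly one edge has $|w_ey_e|>t$, and that this edge has $|w_ey_e|\le2t$. Its probability is
\[
nm\big(\psi(t)-\psi(2t)\big)\big(1-\psi(t)\big)^{nm-1}.
\]
This is bounded below, by \eqref{eq:peaks} and because $\psi(t)$ is of order $m^{-2}$. Also $\max_e|y_e|^2/m\to0$ in probability. So, with probability bounded below, $\max_e\xi_e\le Km$ and some $|\eta_e|$ exceeds $2R$. Part (ii) of Proposition \ref{prop} with $\delta=R/2$ then gives an eigenvalue of $M$ of modulus greater than $\Lambda R\ge R$. Since $R>r$ is arbitrary, this proves the last assertion of the theorem. As $\cS$ is bounded, the spectrum does not converge to $\cS$.
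\end{proof}

The expansion above needs $\beta>1$, and it needs the stated tail bounds on $y$. When $\PP(|y|>t)$ is not $O(t^{-4})$, Theorem \ref{th1} still holds, but we do not obtain a criterion for the absence of outliers.

\end{document}
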